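# THE OPTIMAL RATE OF DETERMINISTIC FIRST-ORDER METHODS FOR NONCONVEX MINIMAX PROBLEMS WITH MANY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper concerns the number of evaluations needed to find an approximately stationary point of $F=\max\{f_1,\dots,f_m\}$, where the $f_i$ have bounded and Lipschitz continuous Hessians and need not be convex. One evaluation returns the values and gradients of all the $f_i$.

Fix the smoothness constants and a bound on $F(x^0)-\inf F$, and ask for gradient and complementarity residuals at most $\varepsilon$. For deterministic methods in unrestricted dimension, and for $m$ larger than a fixed power of $1/\varepsilon$, we show that the optimal number of evaluations has exact order

$$\min\{\varepsilon^{-2},\ (\ln m)^{1/6}\,\varepsilon^{-11/6}\}.\tag{1.1}$$

The principal result is the lower bound, which holds even when every $f_i$ is quadratic. Under the same conditions, (1.1) also governs approximate Fritz John points of inequality constrained problems with a feasible start. No normality assumption is needed.

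The question arises from [Kiwiel 1981], where a quadratic approximation method is proved to converge for any bounded, uniformly positive definite sequence of metrics. That paper suggests that quasi-Newton metrics should make the method locally fast. Recent results in this direction use strong convexity and regularity [Abbasov 2026]. We ask how much any deterministic use of past gradients can gain globally, without these assumptions.

Linearization methods need $O(\varepsilon^{-2})$ evaluations [Cartis, Gould and Toint 2011]. For a single function with a Lipschitz Hessian, $O(\varepsilon^{-7/4})$ suffice [Carmon et al. 2017; Li and Lin 2023] and $\Omega(\varepsilon^{-12/7})$ are necessary [Carmon et al. 2021]. A matching exponent $7/4$ has been announced in [Zhou 2026], which we do not use. By (1.1), the smooth rate cannot be extended to general minimax problems by deterministic methods. When $\ln m\ge1/\varepsilon$, no such method improves on the order attained by a fixed metric. Known optimal bounds for nonconvex–concave problems, such as those in [arXiv:2612.42152], concern a different oracle and stationarity measure.

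Several tools are borrowed. The algorithm combines exponential smoothing [Nesterov 2005; Carmon et al. 2023] with restarted inertial steps and averaging [Li and Lin 2023; Marumo and Takeda 2024]. The lower bound uses a resisting oracle [Nemirovski and Yudin 1983] and inserts long quadratic chains between nonconvex links, as in [Li et al. 2021; Zhang et al. 2021]. Its main difficulty is that the complementarity tolerance far exceeds the decrease available at one link. The construction must therefore exclude stationarity for a large set of multipliers.

Precise statements are given in para. 2. The subproblem and the algorithm occupy paras. 3 and 4. The upper bound is proved in para. 5 and the lower bound in para. 6.

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean product and norm, $|\cdot|_1$ for the $\ell_1$ norm, and $\|\cdot\|$ for the operator norm. The unit simplex of $\mathbb R^m$ is $\Lambda$. The letter $C$ denotes positive absolute constants that may change from line to line.

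## 2. PROBLEM STATEMENT

Consider the problem

$$\min_{x\in\mathbb R^N}F(x),\qquad F(x)=\max_{1\le i\le m}f_i(x),\qquad m\ge2,\tag{2.1}$$

with a starting point $x^0$. We assume that, for all $i,x,x'$,

$$\|f_i''(x)\|\le L,\qquad \|f_i''(x)-f_i''(x')\|\le M|x-x'|,\qquad F(x^0)-\inf F\le\Delta .\tag{2.2}$$

No bound is placed on the gradients. A point $x$ is *$(\varepsilon,\delta)$-stationary* if some $\lambda\in\Lambda$ satisfies

$$\Big|\sum_i\lambda_if_i'(x)\Big|\le\varepsilon,\qquad \sum_i\lambda_i[F(x)-f_i(x)]\le\delta .\tag{2.3}$$

These two residuals make up the dual subproblem of [Kiwiel 1981].

For any maximum of smooth functions, a hat denotes the maximum of their linearizations. Thus $\hat F(x';x)=\max_i\{f_i(x)+\langle f_i'(x),x'-x\rangle\}$, and (2.3) implies

$$\hat F(x';x)\ge F(x)-\delta-\varepsilon|x'-x|\quad\text{for all }x'.\tag{2.4}$$

By the minimax theorem, the standard measure $F(x)-\min_{|x'-x|\le1}\hat F(x';x)$ of [Yuan 1985; Cartis, Gould and Toint 2011] is the least sum of the two residuals. It corresponds to $\delta=\varepsilon$, up to a factor of two.

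A *method* knows $N,m,L,M,\Delta,\varepsilon,\delta$. It chooses each evaluation point, and finally its output, as an arbitrary deterministic function of the earlier answers. Let $\mathcal N$ be the least number of evaluations that guarantees an $(\varepsilon,\delta)$-stationary output under (2.2), in every dimension.

**THEOREM 2.1**

*(a) If $\varepsilon^2/L\le\delta\le\Delta$, then*

$$\mathcal N\le C\,\frac{L\Delta}{\varepsilon^2}\min\Big\{1,\ \Big(\frac{\varepsilon^2\ln m}{L\delta}\Big)^{1/6}+\Big(\frac{M\varepsilon}{L^2}\Big)^{1/4}\Big\}.\tag{2.5}$$

*(b) There are absolute constants $c_*,C_*>0$ such that, if $\varepsilon\sqrt{\Delta/L}\le\delta\le c_*\Delta$ and $m\ge(L\Delta/\varepsilon^2)^{C_*}$, then*

$$\mathcal N\ge c_*\,\frac{L\Delta}{\varepsilon^2}\min\Big\{1,\ \Big(\frac{\varepsilon^2\ln m}{L\delta}\Big)^{1/6}\Big\}.\tag{2.6}$$

*This holds already for quadratic $f_i$, and hence for every $M\ge0$.*

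To obtain (1.1), fix $L,M,\Delta$ and let $\varepsilon$ be small. Use (a) with $\delta=\varepsilon$. Use (b) with $\delta=\varepsilon\max\{1,\sqrt{\Delta/L}\}$, which can only make the task easier.

## 3. DIRECTION FINDING PROBLEM

Write $f=(f_1,\dots,f_m)$ and put

$$\mu=\frac{\delta}{2\ln m},\qquad S(a)=\mu\ln\sum_ie^{a_i/\mu},\qquad F_\mu(x)=S(f(x)).$$

The function $S$ is convex, $S'(a)\in\Lambda$, and

$$F\le F_\mu\le F+\delta/2,\qquad \langle S'(a),a\rangle\ge S(a)-\delta/2.\tag{3.1}$$

Fix a *base point* $x$. Let $a=f(x)$, let $V$ be the Jacobian of $f$ at $x$, and define

$$\lambda(p)=S'(a+4Vp),\qquad \varphi(p)=\tfrac14[S(a+4Vp)-S(a)],$$

$$\psi(p)=\langle\lambda(0),f(x+p)-a-Vp\rangle .$$

Then $\varphi$ is convex and $\varphi'(p)=V^{\mathsf T}\lambda(p)$. The function $\psi$ carries the curvature of the Lagrangian and satisfies the two Hessian bounds in (2.2).

Given $p^{k-1}$ and $p^k$, the next direction $p^{k+1}$ solves the strongly convex problem

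$$\min_p\ \{\varphi(p)+\langle\psi'(p^k),p\rangle+L|p-2p^k+p^{k-1}|^2\}.\tag{3.2}$$

Its data come from evaluations at $x$ and $x+p^k$. With $v^k=p^k-p^{k-1}$, its optimality condition is

$$2L(v^{k+1}-v^k)+\psi'(p^k)+\varphi'(p^{k+1})=0.\tag{3.3}$$

**LEMMA 3.1**

*For every $p$,*

$$F_\mu(x+p)-F_\mu(x)\le\varphi(p)+\tfrac12L|p|^2,\tag{3.4}$$

$$F_\mu(x+p)-F_\mu(x)\le\varphi(p)+\psi(p)-\frac\mu{16}|\lambda(p)-\lambda(0)|_1^2+\frac{L^2|p|^4}{4\mu}.\tag{3.5}$$

*Proof.* Let $h=f(x+p)-a-Vp$, so that $|h_i|\le L|p|^2/2$. Convexity gives $S(a+Vp)-S(a)\le\varphi(p)$, and (3.4) follows.

Next, $F_\mu(x+p)\le\frac12S(a+2Vp)+\frac12S(a+2h)$. Hoeffding's lemma, applied to the distribution $\lambda(0)$, yields

$$\tfrac12[S(a+2h)-S(a)]\le\psi(p)+L^2|p|^4/(4\mu).$$

For $\lambda,\lambda'\in\Lambda$, the Cauchy–Schwarz inequality gives $(\sum_i\sqrt{\lambda_i\lambda_i'})^2\le1-|\lambda-\lambda'|_1^2/4$. Hence

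$$S(a+2Vp)-S(a)-2\varphi(p)=\mu\ln\sum_i\sqrt{\lambda_i(0)\lambda_i(p)}\le-\frac\mu8|\lambda(p)-\lambda(0)|_1^2 .$$

Combining these estimates proves (3.5). ∎

## 4. ALGORITHM

Put

$$n=\Big\lfloor\min\Big\{\Big(\frac{L\mu}{\varepsilon^2}\Big)^{1/6},\Big(\frac{L^2}{M\varepsilon}\Big)^{1/4}\Big\}\Big\rfloor,\qquad r=\frac{n\varepsilon}{16L},\tag{4.1}$$

omitting the second entry if $M=0$. Suppose first that $n\ge1$.

*Step 0.* Set $x=x^0$.

*Step 1.* Form $\varphi$ and $\psi$ at the base point $x$. Set $p^{-1}=p^0=0$ and $k=0$.

*Step 2.* Find $p^{k+1}$ from (3.2), evaluate at $x+p^{k+1}$, and increase $k$ by one.

*Step 3 (Restart).* If $F_\mu(x+p^k)\le F_\mu(x)-Lr^2/2$, replace $x$ by $x+p^k$ and go to Step 1.

*Step 4.* If $k<n$, go to Step 2. Otherwise stop with $\bar x=x+\bar p$ and $\bar\lambda$, where

$$\bar p=\frac1n\sum_{k=0}^{n-1}p^k,\qquad\bar\lambda=\frac1n\sum_{k=1}^n\lambda(p^k).$$

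If $n=0$, we use the linearization method [Pshenichnyi and Danilin 1975] instead. It replaces $x$ by the minimizer of $\hat F(\cdot\,;x)+\frac L2|\cdot-x|^2$ and stops when the multiplier $\lambda$ of this subproblem satisfies (2.3). By duality, each step lowers $F$ by at least

$$\sum_i\lambda_i[F(x)-f_i(x)]+\frac1{2L}\Big|\sum_i\lambda_if_i'(x)\Big|^2\ge\min\Big\{\delta,\frac{\varepsilon^2}{2L}\Big\}.\tag{4.2}$$

## 5. CONVERGENCE

We begin with an energy inequality, which needs no convexity of $\psi$.

**LEMMA 5.1**

*For $k\ge1$,*

$$(\varphi+\psi)(p^k)+(\varphi+\psi)(p^{k-1})+\tfrac32L|v^k|^2\le\frac M6\sum_{i=1}^{k-1}|v^i|^3.\tag{5.1}$$

*Proof.* Multiply (3.3), written for index $i$, by $v^{i+1}+v^i=p^{i+1}-p^{i-1}$. Use convexity of $\varphi$ and sum over $0\le i<k$. This gives

$$2L|v^k|^2+\varphi(p^k)+\varphi(p^{k-1})+\sum_{i=1}^{k-1}\langle\psi'(p^{i-1})+\psi'(p^i),v^i\rangle+\langle\psi'(p^{k-1}),v^k\rangle\le0 .$$

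By the trapezoidal rule, the $i$-th summand is at least $2\psi(p^i)-2\psi(p^{i-1})-M|v^i|^3/6$. The last term is at least $\psi(p^k)-\psi(p^{k-1})-L|v^k|^2/2$. ∎

**Proposition 5.2**

*If the algorithm stops, then $(\bar x,\bar\lambda)$ satisfies (2.3), and $F(\bar x)\le F(x^0)+\delta$.*

*Proof.* At the last base point $x$, the test of Step 3 fails for $k=1,\dots,n$. We show by induction that

$$|v^k|\le r,\qquad|\lambda(p^k)-\lambda(0)|_1^2\le24Lr^2/\mu.\tag{5.2}$$

First we check that $|v^k|\le4r$. For $k=1$, (3.3) gives $\varphi(p^1)\le-2L|p^1|^2$, so (3.4) and the failed test give $|v^1|\le r$. For $k\ge2$, note that $p^{i+1}$ is the image of $p^i+v^i-\psi'(p^i)/(2L)$ under a fixed proximal map. That map is nonexpansive, so $|v^k|\le\frac52|v^{k-1}|+|v^{k-2}|\le4r$.

Thus $|p^k|\le4nr$ and $|p^{k-1}|\le nr$. Apply (3.5) at both points, and use (5.1), the failed tests and (4.1):

$$\tfrac32L|v^k|^2+\frac\mu{16}|\lambda(p^k)-\lambda(0)|_1^2\le Lr^2+\frac{Mnr^3}6+\frac{257L^2n^4r^4}{4\mu}\le\tfrac32Lr^2 .$$

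This proves (5.2). In particular, $|p^k|\le\sigma:=nr$ for all $k$.

For the gradient residual, write

$$\sum_i\bar\lambda_if_i'(\bar x)=V^{\mathsf T}\bar\lambda+\psi'(\bar p)+\sum_i(\bar\lambda_i-\lambda_i(0))[f_i'(\bar x)-f_i'(x)].$$

The vector $\psi'(\bar p)$ differs from the mean of $\psi'(p^0),\dots,\psi'(p^{n-1})$ by at most $M\sigma^2/2$. Averaging (3.3), we therefore bound the residual by

$$\frac{2Lr}n+\frac{M\sigma^2}2+L\sigma\sqrt{24Lr^2/\mu}\le\frac\varepsilon8+\frac\varepsilon{512}+\frac\varepsilon{50}<\varepsilon .$$

For the complementarity residual, (3.3) gives $|\varphi'(p^k)|\le5L\sigma$ for $1\le k\le n$. Hence $\varphi(p^k)\le5L\sigma^2$. By convexity and (3.4),

$$F(\bar x)\le F_\mu(x)+6L\sigma^2.\tag{5.3}$$

The failed tests and (3.4) also give $\varphi(p^k)\ge-L\sigma^2$. Using (3.1), we obtain

$$\begin{aligned}\langle\lambda(p^k),f(\bar x)\rangle&\ge\langle\lambda(p^k),a+4Vp^k\rangle+\langle\varphi'(p^k),\bar p-4p^k\rangle-\tfrac12L\sigma^2\\&\ge F_\mu(x)-\delta/2-30L\sigma^2 .\end{aligned}$$

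Since $L\sigma^2\le\mu/256\le\delta/256$, the second inequality of (2.3) follows. Finally, $F_\mu(x)\le F(x^0)+\delta/2$, so (5.3) gives the last assertion. ∎

*Proof of Theorem 2.1(a).* If $n\ge1$, there are at most $(2\Delta+\delta)/(Lr^2)\le768L\Delta/(n^2\varepsilon^2)$ restarts. Each base point is followed by at most $n$ evaluations, and $n^2\le L\Delta/\varepsilon^2$. The total is at most $770L\Delta/(n\varepsilon^2)$, which implies (2.5).

If $n=0$, the minimum in (2.5) is at least $1/2$, and (4.2) gives the bound. ∎

We now turn to constraints. Partition the indices into $I_0$ and $I_c$, let $F_0$ and $F_c$ be the corresponding maxima, and consider

$$\min F_0(x)\quad\text{s.t. }F_c(x)\le0.\tag{5.4}$$

Call $x$ an *$(\varepsilon,\delta)$-Fritz John point* if $F_c(x)\le\delta$ and some $\lambda\in\Lambda$ satisfies $|\sum_i\lambda_if_i'(x)|\le\varepsilon$ and

$$\sum_{i\in I_0}\lambda_i[F_0(x)-f_i(x)]+\sum_{i\in I_c}\lambda_i[\max\{F_c(x),0\}-f_i(x)]\le\delta .\tag{5.5}$$

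**COROLLARY 5.3**

*Assume the Hessian bounds in (2.2). Let $x^0$ be feasible, with objective value within $\Delta$ of the infimum in (5.4), and let $3\varepsilon^2/L\le\delta\le\Delta$. Then an $(\varepsilon,\delta)$-Fritz John point can be found within the bound (2.5).*

*Proof.* Put $\delta'=\delta/3$. Given a feasible center $z$, initially $x^0$, apply the algorithm from $z$, with tolerances $(\varepsilon,\delta')$, to the improvement function

$$\phi=\max\{F_0-F_0(z),\,F_c\}.$$

If a base point or the output has $\phi\le-\delta'$, take it as a new center. It is feasible and lowers $F_0$ by at least $\delta'$, so there are at most $1+\Delta/\delta'$ runs. By the preceding proof, each run obeys (2.5) with $\Delta$ and $\delta$ replaced by $\delta'$.

The final output has $|\phi(\bar x)|\le\delta'$. The components $\phi_i$ of $\phi$ therefore satisfy $\sum_i\bar\lambda_i\phi_i(\bar x)\ge-2\delta'$. Each bracket in (5.5) is at most $\delta'-\phi_i(\bar x)$, which proves (5.5). ∎

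## 6. OPTIMALITY OF THE RATE OF CONVERGENCE

The hard problem contains a chain of hidden directions, of which each evaluation reveals one. Certain variables of the chain, called nodes, push their successors upwards. A penalty on $a^2-2a\le0$ keeps each node $a$ from growing large. Since $a^2-2a$ decreases for $a<1$, no nonnegative multiplier for this inequality can hold a node below $1$. This is why a large complementarity tolerance does not stop the chain.

### Construction

Take integers $\ell\ge1$, $n\ge50$ and $J\ge1$, and put

$$K=\ell n^4,\qquad D=400K,\qquad R=Kn,\qquad T=J[(K-1)n+2].$$

We assume that

$$3200J\le Kn^2,\quad\text{that is,}\quad 8JD\le R^2.\tag{6.1}$$

Let $L_0=300n^2$, $\eta=1/(4L_0R^2T)$ and $d=\lceil2T/\eta^2\rceil$.

The variable $x$ contains *main blocks* $y^1,\dots,y^T\in\mathbb R^d$. For unit vectors $w^k\in\mathbb R^d$, to be chosen later, let $\alpha_k=\langle w^k,y^k\rangle$. Divide the blocks into $J$ consecutive *stages* of equal length. Within one stage, the numbers $\alpha_k$ are named, in order,

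$$a_1,\ u_{1,1},\dots,u_{1,n-1},\ a_2,\ \dots,\ u_{K-1,n-1},\ a_K,\ b .$$

The $a_t$ are the *nodes*. We write $b_j$ for the last number of stage $j$ and set $b_0=\sqrt K$. Other stage indices are usually suppressed.

Each node block $y$ has its own *slack block* $s\in\mathbb R^d$. The main and slack blocks together form $x$. Let $Z$ be the polytope on which every block is nonnegative and has sum of entries at most $R$.

For a given stage, let $c\in\mathbb R^{Kd}$ list the numbers

$$y_i^2-2y_i+Rs_i,\qquad i=1,\dots,d,$$

for all its node blocks. Split $c$ into $\ell$ parts $c^1,\dots,c^\ell$, each belonging to $n^4$ nodes.

Let $\Sigma$ be a family of at most $(2n^4d)^4$ vectors in $\{\pm1\}^{n^4d}$ such that a uniformly chosen $\zeta\in\Sigma$ has unbiased, four-wise independent entries. Such a family is obtained by evaluating all polynomials of degree at most three over a field of characteristic two and keeping one bit of each value.

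For any vector $g$ we have $\mathbb E\langle\zeta,g\rangle^2=|g|^2$ and $\mathbb E\langle\zeta,g\rangle^4\le3|g|^4$. Hölder's inequality then gives $\mathbb E|\langle\zeta,g\rangle|\ge|g|/2$, as in [Berger 1997]. Let $\Omega$ consist of the vectors $128n^2(\pm\zeta,\dots,\pm\zeta)$ with $\zeta\in\Sigma$ and all $2^\ell$ choices of signs. Then

$$\max_{\omega\in\Omega}\langle\omega,c\rangle\ge64n^2\sum_{i=1}^\ell|c^i|.\tag{6.2}$$

For stage $j$, set $u_{t,0}=a_t/\sqrt n$ and $u_{t,n}=a_{t+1}/\sqrt n$, and define

$$\Gamma=\frac12\sum_{t=1}^{K-1}\Big[n^2\sum_{i=1}^n(u_{t,i}-u_{t,i-1})^2-(a_{t+1}-a_t)^2\Big],$$

$$\rho=\frac{b_{j-1}a_1}{\sqrt K}+\sum_{t=1}^{K-1}a_ta_{t+1}+a_Kb,$$

$$h_\omega=\frac12\sum_{k\text{ in stage }j}(|y^k|^2-\alpha_k^2)+\Gamma+\langle\omega,c\rangle,$$

$$q_{j,\omega}=h_\omega-b^2-\rho-jD.\tag{6.3}$$

Let $q$ be the maximum of all the quadratics $q_{j,\omega}$ and the constant $-(J+1)D$.

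Three properties will be used.

(P1) Each $q_{j,\omega}$ has Hessian norm at most $L_0$. Indeed, $\langle\omega,c\rangle$ contributes $256n^2$, the squared differences of the $u_{t,i}$ at most $4n^2$, and the remaining terms at most $10$.

(P2) Each $q_{j,\omega}$ is a function independent of the $w^k$ plus a quadratic $g_j(\alpha)$. The products $a_ta_{t+1}$ cancel in $\Gamma-\rho$. Hence every mixed term of $g_j$ involves consecutive $\alpha_k$. The only linear term is $-\alpha_1$, which occurs in $g_1$.

(P3) Let $\bar u_{t,i}=[(1-i/n)a_t+(i/n)a_{t+1}]/\sqrt n$ and $\tilde u=u-\bar u$. Taking norms over $1\le i\le n-1$, we have

$$\Gamma=\frac{n^2}2\sum_{t,i}(\tilde u_{t,i}-\tilde u_{t,i-1})^2\ge\frac12|\tilde u|^2,\qquad|\bar u|\le|a|.$$

### Absence of stationary points

We first treat the case in which every $w^k$ is a coordinate vector.

**LEMMA 6.1**

*There is an absolute constant $C_0$ with the following property. Suppose that every $w^k$ is a coordinate vector and that $z\in Z$ has $b_J^2\le K$. Then some $z'\in Z$ satisfies*

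$$|z'-z|\le C_0K,\qquad\hat q(z';z)\le q(z)-K.$$

*Proof.* All quantities are evaluated at $z$, where every $\alpha_k$ lies in $[0,R]$. For stage $j$ put

$$h=\max_\omega h_\omega,\qquad H=h+b^2,\qquad\Phi_j=h-b^2-\rho,\qquad e_j=q(z)+jD.$$

Then $\Phi_j\le e_j$. We must bring the linearization of every $\Phi_j$ down to $e_j-K$.

*Estimates within a stage.* The entry of $c$ that belongs to $a_t$ is at least $a_t^2-2a_t\ge a_t^2/2-2$. By (6.2) and the Cauchy–Schwarz inequality,

$$|a|^2\le h/32+4K,\qquad n^2a_t^2\le h/32+4n^2.\tag{6.4}$$

The three terms of $\rho$ are at most $(K+n^2a_1^2)/2$, $|a|^2$ and $b^2/16+4a_K^2$, respectively. Therefore

$$0\le\rho\le H/16+8K.\tag{6.5}$$

In particular,

$$b_j^2\le K\quad\text{implies}\quad\Phi_j\ge-10K.\tag{6.6}$$

Taking $j=J$ gives $q(z)\ge-JD-10K$. The constant function in $q$ is thus already below $q(z)-K$.

*A shrinking direction.* Define a direction $E$ on the variables of the stage as follows. On each main entry $y_i$ it equals $-y_i$, except that it vanishes on the entry $b$. On each slack block it equals $2(y/R-s)$. Then $z+\tau E\in Z$ for $0\le\tau\le1/2$.

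The derivative of $c$ along $E$ is $-2c$, so that of $h_\omega$ is $-2h_\omega$. The derivative of $\rho$ is at least $-2\rho$. Hence

$$\hat\Phi_j(z+\tau E;z)\le\Phi_j-2\tau(h-\rho),\qquad0\le\tau\le\tfrac12.\tag{6.7}$$

By (P3) and (6.4), the main part of $E$ has squared norm at most $5h+12K$. For the slack part, use $Rs_i-y_i=c_i-y_i^2+y_i$ and $|c|\le h$. Altogether,

$$|E|\le C\big[\sqrt{h+K}+(h+K)/R\big].\tag{6.8}$$

We now choose a displacement $\xi^j$ for each stage. None of them lowers $b_j$. Stage $j$ depends on other stages only through $b_{j-1}$, with derivative $-a_1/\sqrt K\le0$. The stages may therefore be treated separately.

If $\Phi_j\le e_j-K$, take $\xi^j=0$. Otherwise

$$e_j-K<\Phi_j\le e_j,\tag{6.9}$$

and we distinguish three cases.

A) *Suppose that $H\le100K$.* Then $\rho\le15K$ and $|e_j|\le115K$. Consecutive $e_j$ differ by $400K$, so this case occurs for at most one stage.

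Moreover, $b_{j-1}\ge\sqrt K$. For $j=1$ this holds by definition. For $j>1$ the contrary would give $e_j\ge\Phi_{j-1}+D\ge390K$, by (6.6).

If some node is below $1$, let $a_t$ be the first such node. Let $U$ be the direction that raises $a_t$ at unit rate, raises the adjacent $u$'s so that $\tilde u$ stays fixed, and raises the slack entry of $a_t$ at rate $2(1-a_t)/R$. The derivatives of $c$ and of every $h_\omega$ along $U$ vanish. The derivative of $\rho$ is at least $1$, because $a_{t-1}\ge1$ if $t>1$, and $b_{j-1}/\sqrt K\ge1$ if $t=1$.

If no node is below $1$, let $U$ raise $b$ alone at unit rate.

In both situations $|U|\le2$, and every $q_{j,\omega}$ has derivative at most $-1$ along $U$. Take

$$\xi^j=\tfrac12E+20K\,U.$$

By (6.7), the linearization of $\Phi_j$ falls by at least $5K$. By (6.8), $|\xi^j|\le CK$.

After the move $E/2$, each main block of the stage has sum at most $R/2+5\sqrt K$, and each slack block has sum at most $1$. The direction $U$ is nonnegative and adds at most $1$ to each block sum. Since $R\ge50K$, we have $z+\xi^j\in Z$.

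In the remaining cases $H>100K$. Then (6.5) and (6.9) give

$$\rho\le H/6,\qquad|e_j|\le2H.\tag{6.10}$$

Put $\tau=3K/H$.

B) *Suppose that $H>100K$ and $h\ge H/3$.* Take $\xi^j=\tau E$. By (6.7), the linearization falls by at least $\tau H/3=K$.

C) *Suppose that $H>100K$ and $b^2>2H/3$.* Let $\xi^j$ consist of $\tau E$ and an increase of $b$ by $\tau b$. The linearization falls by at least $2\tau(b^2-\rho)\ge K$.

To check feasibility, note that

$$-b^2/2\ge\Phi_j>e_j-K\ge-JD.$$

Hence $b\le R/2$ by (6.1). The new sum of the block containing $b$ is at most $b+(1-\tau)(R-b)+\tau b\le R$.

*The total displacement.* In cases B and C, (6.8) and (6.10) yield

$$|\xi^j|^2\le CK^2\Big[\frac1{K+|e_j|}+\frac1{R^2}\Big].$$

The $e_j$ form an arithmetic progression with step $400K$. Including case A, we obtain

$$\sum_j|\xi^j|^2\le CK^2\Big[1+\frac{1+\ln J}K+\frac J{R^2}\Big]\le CK^2,$$

because $J\le K^2\le R^2$. The point $z'=z+\sum_j\xi^j$ has the required properties. ∎

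Next we remove the restriction to $Z$ and allow the $w^k$ to move. Let $\pi_i(x)\le0$ be the affine inequalities defining $Z$, and let $B=\max_{z\in Z}|z|$. For $G>0$ put

$$\Pi(x)=\max\{0,\ G\max_i\pi_i(x),\ 2L_0(|x|^2-B^2)\},\qquad\tilde F=q+\Pi .$$

We regard $\tilde F$ as the maximum of all sums of one function from $q$ and one from $\Pi$. These are quadratics with Hessian norm at most $5L_0$. Since $n,J,R,d$ are bounded by fixed powers of $T$, their number is at most $2^\ell T^{C_1}$ for an absolute constant $C_1$. Also,

$$\tilde F(0)-\inf\tilde F\le JD.\tag{6.11}$$

Put $\varepsilon_0=1/(4C_0+4)$.

**LEMMA 6.2**

*There is a number $G$, depending only on $\ell,n,J$, with the following property. If every $w^k$ lies within distance $\eta$ of a coordinate vector, then no point with $\alpha_T=0$ is $(\varepsilon_0,K/4)$-stationary for $\tilde F$.*

*Proof.* Suppose that $x$ is such a stationary point. The functions in $\Pi$ are convex, so $\hat\Pi(z';x)\le\Pi(z')=0$ for $z'\in Z$. By (2.4),

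$$\hat q(z';x)\ge q(x)+\Pi(x)-K/4-\varepsilon_0|z'-x|\qquad\text{for all }z'\in Z.\tag{6.12}$$

Let $z$ be the projection of $x$ on $Z$, and let $\theta=|x-z|$. Let $B_1$ bound the gradients of the $q_{j,\omega}$ on $Z$, for all choices of unit vectors $w^k$. Taking $z'=z$ in (6.12) gives

$$\Pi(x)\le K/4+(1+B_1+L_0\theta)\theta .$$

Since $0\in Z$, we also have $\Pi(x)\ge2L_0(\theta^2-B^2)$. Thus $\theta$ and $\Pi(x)$ are bounded independently of $G$ and the $w^k$.

As $\max_i\pi_i(x)\le\Pi(x)/G$, compactness shows that $\theta\to0$ uniformly when $G\to\infty$. Fix $G$ so large that $\theta\le1$ and that replacing $x$ by $z$ changes $q(x)$, and each $\hat q(z';x)$ with $z'\in Z$, by at most $1$.

Let $q^\circ$ be the function obtained by replacing each $w^k$ by its nearby coordinate vector. On $Z$ the vector $\alpha$ has norm at most $R\sqrt T$, and this replacement changes it by at most $\eta R\sqrt T$. We have $\|g_j''\|\le L_0$ and $|g_j'(0)|\le1$. So, by (P2), the replacement changes $q(z)$ and each $\hat q(z';z)$ by at most $4L_0\eta R^2T=1$.

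For $q^\circ$, the value of $b_J$ at $z$ is at most $\theta+\eta R\le2\le\sqrt K$. Lemma 6.1 therefore supplies $z'\in Z$ with

$$|z'-x|\le C_0K+1,\qquad\hat q(z';x)\le q(x)-K+4.$$

But (6.12) gives $\hat q(z';x)\ge q(x)-K/2$. This is impossible, since $K>8$. ∎

### The resisting oracle

**LEMMA 6.3**

*For any deterministic method making fewer than $T$ evaluations, the $w^k$ can be chosen so that its output is not $(\varepsilon_0,K/4)$-stationary for $\tilde F$.*

*Proof.* Add idle evaluations if necessary. Let $x^1,\dots,x^{T-1}$ be the evaluation points and $x^T$ the output.

After seeing $x^k$, let $P$ be the orthogonal projection on the span of the $k$-th main blocks of $x^1,\dots,x^k$. Its trace is at most $T$, so some coordinate vector $e$ has $|Pe|^2\le T/d$. Set

$$w^k=\frac{e-Pe}{|e-Pe|}.$$

Then $|w^k-e|^2\le2T/d\le\eta^2$.

With these choices, $\alpha_i(x^k)=0$ for all $i\ge k$. By (P2), $\partial g_j/\partial\alpha_i$ vanishes at $x^k$ for all $j$ and all $i>k$. All values and gradients at $x^k$ are thus determined by $w^1,\dots,w^k$. The answers can therefore be given in order, and they agree with the final function. Since $\alpha_T(x^T)=0$, Lemma 6.2 applies. ∎

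It remains to choose the parameters.

*Proof of Theorem 2.1(b).* Put $X=L\Delta/\varepsilon^2$ and $Y=L\delta/\varepsilon^2$. The assumption on $\delta$ reads $\sqrt X\le Y\le c_*X$, which also forces $Y\ge1/c_*$. Let $C_2=1500/\varepsilon_0^2$ and

$$\ell=\Big\lfloor\min\{Y,\tfrac12\log_2m\}\Big\rfloor,\qquad n=\big\lceil50(Y/\ell)^{1/6}\big\rceil,\qquad J=\Big\lfloor\frac X{400C_2\ell n^6}\Big\rfloor .$$

Then $Y\le\ell n^6\le51^6Y$. Hence $J\ge1$ if $c_*$ is small enough, and (6.1) follows from $X\le Y^2$. Since $JKn/2\le T\le JKn$, we have

$$\frac X{1600C_2n}\le T\le X.\tag{6.13}$$

For $C_*\ge2C_1$, the number of functions in $\tilde F$ is at most $\sqrt m\,X^{C_1}\le m$. Repeat some of them to obtain exactly $m$.

Finally, put

$$\kappa=C_2n^2\varepsilon^2/L,\qquad\beta=\kappa\varepsilon_0/\varepsilon,\qquad F(x)=\kappa\tilde F\big((x-x^0)/\beta\big).$$

The components of $F$ are quadratics with Hessian norm at most $5L_0\kappa/\beta^2=L$. By (6.11), $F(x^0)-\inf F\le\kappa JD\le\Delta$.

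An $(\varepsilon,\delta)$-stationary point of $F$ corresponds to an $(\varepsilon_0,\delta/\kappa)$-stationary point of $\tilde F$, and $\delta/\kappa=Y/(C_2n^2)\le K/4$. Lemma 6.3 gives $\mathcal N\ge T$. Now (2.6) follows from (6.13) and $n\le C\max\{1,(Y/\ln m)^{1/6}\}$. ∎

**Remark 6.4.** The lower bound passes to (5.4), even with a linear objective. Minimize $t$ subject to $f_i(x)-t\le0$, starting from $(x^0,F(x^0))$. Let $\varepsilon\le1/3$. At an $(\varepsilon,\delta)$-Fritz John point, the $t$-component of the gradient condition forces the constraint multipliers to sum to at least $1/3$. After normalizing them, we see that $x$ is $(3\varepsilon,3\delta)$-stationary for $F$. Together with Corollary 5.3, this gives the order (1.1) for constrained problems.

**Remark 6.5.** For quadratics, $f_i''p=f_i'(p)-f_i'(0)$. The lower bound therefore persists, up to one evaluation, if a method may also request the products of all Hessians with a chosen vector, each request counting as an evaluation.

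The proof does not cover randomized methods, a fixed number of functions, or classes with a prescribed bound on the gradients. For $\delta<\varepsilon\sqrt{\Delta/L}$ it gives only the bound at the endpoint of its range. We do not determine the optimal rate in these cases.

## REFERENCES

Abbasov, M.E. 2026. Scalable quasi-Newton hypodifferential descent for high-dimensional strongly convex minimax optimization. arXiv:2612.33702.

arXiv:2612.42152. An order-optimal second-order algorithm for nonconvex–concave minimax optimization. Preprint.

Berger, B. 1997. The fourth moment method. SIAM Journal on Computing 26:1188–1207.

Carmon, Y., J.C. Duchi, O. Hinder, and A. Sidford. 2017. "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. Proceedings of ICML.

Carmon, Y., J.C. Duchi, O. Hinder, and A. Sidford. 2021. Lower bounds for finding stationary points II: first-order methods. Mathematical Programming 185:315–355.

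Carmon, Y., A. Jambulapati, Y. Jin, and A. Sidford. 2023. A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. arXiv:2311.10886.

Cartis, C., N.I.M. Gould, and Ph.L. Toint. 2011. On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming. SIAM Journal on Optimization 21:1721–1739.

Kiwiel, K. 1981. A Globally Convergent Quadratic Approximation for Inequality Constrained Minimax Problems. CP-81-9. International Institute for Applied Systems Analysis, Laxenburg.

Li, H., and Z. Lin. 2023. Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. Journal of Machine Learning Research 24.

Li, H., Y. Tian, J. Zhang, and A. Jadbabaie. 2021. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. Advances in Neural Information Processing Systems 34.

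Marumo, N., and A. Takeda. 2024. Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians. Mathematical Programming.

Nemirovski, A.S., and D.B. Yudin. 1983. Problem Complexity and Method Efficiency in Optimization. New York: Wiley.

Nesterov, Yu. 2005. Smooth minimization of non-smooth functions. Mathematical Programming 103:127–152.

Pshenichnyi, B.N., and Yu.M. Danilin. 1975. Numerical Methods in Extremal Problems. Moscow: Nauka (in Russian).

Yuan, Y. 1985. Conditions for convergence of trust region algorithms for nonsmooth optimization. Mathematical Programming 31:220–228.

Zhang, S., J. Yang, C. Guzmán, N. Kiyavash, and N. He. 2021. The complexity of nonconvex-strongly-concave minimax optimization. Proceedings of UAI.

Zhou, D. 2026. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. Preprint (cited from memory).
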